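\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Multi-Window STFT Phase Retrieval with Large Shears}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-window STFT phase retrieval uses a window $\phi$ supported on $[-B,B]$ and its sheared version $\phi(x)(e^{2\pi ibx}-1)$. Existing uniqueness theorems and algorithms assume $b\le 1/(2B)$, beyond which a single time slice has nontrivial ambiguities. We ask how large $b$ may be when the slices overlap, and find that the limit is set by the time step $a$ and not by the window length. For every window without zeros on $(-B,B)$ and every $a\le B$, uniqueness holds when $2ab<1$, and this bound is sharp. We prove this for all compactly supported signals, and for all $L^p$ signals when $ab$ is rational or at most $1/6$. With a third window in quadrature, the sharp range is $ab\le1$, for all $L^p$ signals. Finally, for the standard bump window with sufficient overlap, two windows determine every nonvanishing signal for all $b$ outside a discrete set.
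\end{abstract}

\maketitle

\section{Introduction}
Phase retrieval asks whether a signal can be identified from the moduli of linear measurements. In ptychography and audio processing, these measurements are values of the short-time Fourier transform (STFT)
\[
\mathcal V_\phi f(t,\omega):=\int_\R f(x)\overline{\phi(x-t)}e^{-2\pi i\omega x}\,dx,\qquad (t,\omega)\in\R^2,
\]
taken on a discrete set. At best they identify $f$ up to a factor in $\T:=\{z\in\C:|z|=1\}$.

For finite signals, uniqueness was studied by Nawab, Quatieri and Lim \cite{NQL} and by Jaganathan, Eldar and Hassibi \cite{JEH}. For $L^2(\R)$, Grohs and Liehr \cite{GL} showed that one window and a lattice never suffice. Grohs, Liehr and Rathmair \cite{GLR} obtained lattice uniqueness with four windows, and Sun and Zhou \cite{SZ} studied the density that such families need. De Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} obtained uniqueness with one window on a uniformly discrete set.

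For compactly supported windows, Chen, Lu, Sun and Zhao \cite{CLSZ1} proved that the pair
\[
\phi,\qquad \psi(x)=\phi(x)(e^{2\pi ibx}-1)
\]
determines nonseparable signals from samples on $a\Z\times\frac1{4B}\Z$, where $\supp\phi=[-B,B]$, $a\le B$ and $b\le 1/(2B)$. They showed that the conditions on $a$ and on the signal are optimal. In \cite{CLSZ2} they gave reconstruction algorithms, including the $K$-sign method, which adds the window $\phi(x)(e^{4\pi ibx}-1)$. The window $\psi$ makes the spectrum interfere with its own shift by $b$, so we call $b$ the \emph{shear}.

Both papers recover each time slice separately and then align the slices. The first stage rests on the work of McDonald \cite{McD} and of Lai, Littmann and Weber \cite{LLW}, and it fails for every $b>1/(2B)$. On the other hand, a small shear has a cost. To cross a frequency band of width $\Omega$, the phase must be propagated through $N=\Omega/b$ steps. The error bound in \cite[Theorem 4.1]{CLSZ2} amplifies the noise by at least $1/\nu$, where the transversality constant $\nu$ is at most $1/N$. This leads to a question that we have not found in the literature: \emph{how large may the shear be if the slices are used together?}

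In this paper, we first give a counterexample for every pair $(a,b)$ with $2ab\ge1$ (Theorem~\ref{thm:counter}). We then prove uniqueness for $2ab<1$, for windows of any shape and any length $2B\ge 2a$ (Theorem~\ref{thm:two}). This enlarges the known range of $b$ by the factor $B/a$. The threshold is thereby determined exactly for compactly supported signals, and for all $L^p$ signals when $ab$ is rational. One case remains open: irrational $ab\in(1/6,1/2)$, for signals of unbounded support with gaps of intermediate length. The third window of the $K$-sign method does not move the threshold, whereas a third window in quadrature moves it to exactly $ab\le1$ (Theorem~\ref{thm:three}). Furthermore, for the standard bump window and $a\le B/250$, arbitrarily large shears determine all signals that are nonzero almost everywhere (Theorem~\ref{thm:bump}). Our results concern uniqueness, and we make no claim about stability.

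\section{Preliminaries and Large-Shear Counterexample}
In this section, we describe the information carried by one slice and show that the shear must in general be bounded.

\subsection{Basic results}
Throughout, $1\le p<\infty$ and $a,b,B>0$. We call $\phi\in L^{p'}(\R)$ \emph{admissible} if, after a change on a null set, $\phi(x)\ne0$ exactly for $|x|<B$. Set
\[
\tau=1/b,\quad I_m=(ma-B,ma+B),\quad f_m(x)=f(x+ma)\overline{\phi(x)},\quad u^*(x)=\overline{u(-x)}.
\]
Besides $\psi$, we use the quadrature window $\vartheta(x)=\phi(x)(e^{2\pi ibx}-i)$. For finite signals, masks of this kind appear in \cite{CESV,Bei}. At $(ma,\omega)$, the moduli of $\mathcal V_\phi f$, $\mathcal V_\psi f$ and $\mathcal V_\vartheta f$ are
\begin{equation}\label{eq:data}
|\hat f_m(\omega)|,\qquad |\hat f_m(\omega+b)-\hat f_m(\omega)|,\qquad |\hat f_m(\omega+b)+i\hat f_m(\omega)|.
\end{equation}
The \emph{two-window data} of $f\in L^p(\R)$ are the first two quantities for $m\in\Z$ and $\omega\in\frac1{4B}\Z$. The \emph{three-window data} include the third. The square of each quantity is the Fourier transform of a function in $L^1[-2B,2B]$, so the samples determine it for all $\omega\in\R$.

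\begin{definition}
As in \cite{CLSZ1}, $f$ is $L$-nonseparable if it does not vanish a.e.\ on any interval of length $L$. We write $f\approx g$ if for every $m\in\Z$ there is $\lambda_m\in\T$ with $g=\lambda_mf$ a.e.\ on $I_m$.
\end{definition}

If $f\approx g$, then $f$ and $g$ have the same data, so $f\approx g$ is the strongest possible conclusion. Consecutive intervals $I_m$ overlap in length $2B-a$. Hence $f\approx g$ implies $g=\lambda f$ when $f$ is $(2B-a)$-nonseparable, and more generally when $f$ has no gap of that length inside the convex hull of its support. The known result is the following.

\begin{proposition}[\cite{CLSZ1}]\label{prop:old}
Let $\phi=\phi^*$ be admissible, $a\le B$ and $b\le1/(2B)$. Then the two-window data determine every $(2B-a)$-nonseparable $f\in L^p(\R)$ up to a global phase.
\end{proposition}

For $u\in L^1[-B,B]$, extended by zero, define the Laurent polynomials
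\[
Z_xu(z)=\sum_{k\in\Z}u(x+k\tau)z^k,\qquad x\in\R.
\]
The next lemma is McDonald's dichotomy \cite[Theorem 1]{McD}, rewritten in the time domain. We include the proof.

\begin{lemma}\label{lem:slice}
Suppose that $f,g\in L^p(\R)$ have the same two-window data. Then for each $m$ there is a rational function $W_m$, unimodular on $\T$, such that
\begin{equation}\label{eq:types}
Z_xg_m=W_mZ_xf_m\ \text{ for a.e. }x\qquad\text{or}\qquad Z_xg_m=W_mZ_xf_m^*\ \text{ for a.e. }x.
\end{equation}
If they have the same three-window data, the first alternative holds.
\end{lemma}

\begin{proof}
We may assume $f_m\ne0$. Put $K_u(\omega)=\hat u(\omega+b)\overline{\hat u(\omega)}$. The first two quantities in \eqref{eq:data} determine $|K_{f_m}|$ and $\operatorname{Re}K_{f_m}$, and the third then determines $\operatorname{Im}K_{f_m}$. The real-analytic functions $\operatorname{Im}K_{f_m}$ and $\operatorname{Im}K_{g_m}$ have the same square, so they agree up to a global sign. Thus $K_{g_m}=K_u$, where $u=f_m$ or $u=f_m^*$. With three windows we can take $u=f_m$.

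The quotient $W=\hat g_m/\hat u$ is defined and unimodular off a discrete set, and $K_{g_m}=K_u$ says that it is $b$-periodic. With $z=e^{-2\pi i\tau\omega}$, we have
\[
\hat u(\omega+jb)=\int_0^\tau Z_xu(z)e^{-2\pi i\omega x}e^{-2\pi ijbx}\,dx,\qquad j\in\Z.
\]
Uniqueness of Fourier coefficients gives $Z_xg_m(z)=W(\omega)Z_xu(z)$ for a.e.\ $(x,\omega)$. Taking one $x$ with $Z_xu\ne0$ shows that $W$ is a rational function of $z$.
\end{proof}

Since $W$ is $b$-periodic, the two-window data determine those of every window $\phi(x)(e^{2\pi ikbx}-1)$, $k\in\Z$. Adding such windows therefore does not affect uniqueness.

\subsection{A Counterexample for $2ab\ge1$}
The second half of the following proof is the construction of \cite[Theorem 2.6]{CLSZ2}, with its two bumps placed at distance $\tau$.

\begin{theorem}\label{thm:counter}
Suppose that $2ab\ge1$. Let $B=(a+\tau)/2$ if $ab\le1$, and let $B$ be any positive integer multiple of $a$ if $ab>1$. Then $a\le B$, and for $\phi=\chi_{[-B,B]}$ there are $f\not\approx g$ in $L^p(\R)$ with the same two-window data. They can be chosen either $(2B-a)$-nonseparable or compactly supported. If $ab>1$, they also have the same three-window data. If $ab\ge2$, they can be chosen nonzero a.e.
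\end{theorem}

\begin{proof}
Let $c_k=2^{-|k|}$ for the nonseparable pair, and $c_k=\delta_{k0}$ for the compactly supported pair.

First, suppose that $a\le\tau\le2a$. Put $\varrho=2a-\tau$ and $H=2a-B$, so that $a/2\le H\le a$. Choose $\xi\ne0$ with $\xi\varrho\in\Z$, and set
\[
R(x)=(2+ie^{2\pi i\xi x})\chi_{(-H,H)}(x),\quad f=\sum_kc_kR(\cdot-2ka),\quad g=\sum_kc_kR^*(\cdot-2ka).
\]
As $R^*$ is not a multiple of $R$, we have $f\not\approx g$. The gaps between the blocks have length $\tau-a<2B-a$.

The interval $I_{2k}$ contains the $k$-th block and meets no other. Hence $g_{2k}=f_{2k}^*$, and the data agree for even $m$.

The interval $I_{2k+1}$ meets two blocks, in the sets $2ka+T$ and $2ka+\tau+T$, where $T=(\varrho-H,H)$. For $x\in T$ we have $R(x+\tau-2a)=R(x-\varrho)=R(x)$, and likewise for $R^*$. Moreover, $T$ is symmetric about $\varrho/2$, and $R^*(x)=\overline{R(\varrho-x)}$ on $T$. Thus, if $U(x)=(R\chi_T)(x+a)$, then $(R^*\chi_T)(x+a)=U^*(x+\tau)$. With $z=e^{-2\pi i\tau\omega}$, we obtain
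\[
\hat f_{2k+1}=(c_k+c_{k+1}z)\,\hat U,\qquad \hat g_{2k+1}=(c_k+c_{k+1}z)z^{-1}\,\overline{\hat U}.
\]
The two prefactors are $b$-periodic and have equal moduli. So the data also agree for odd $m$.

Next, suppose that $\tau<a$. Let $r=\sum_kc_k\chi_{(ka,(k+1)a-\tau)}$, and set
\[
f=r+2r(\cdot-\tau),\qquad g=2r+r(\cdot-\tau).
\]
These functions are nonnegative and distinct, so $f\not\approx g$. For $c_k=2^{-|k|}$, their gaps are shorter than $a$, and there are none if $\tau\le a/2$. Up to a finite set, $I_m$ is a union of cells $(ka,(k+1)a)$. Hence $\hat f_m=(1+2z)\hat r_m$ and $\hat g_m=(2+z)\hat r_m$. Since $|1+2z|=|2+z|$ on $\T$, all three quantities in \eqref{eq:data} agree.
\end{proof}

\section{Multi-Window Uniqueness for Admissible Windows}
In this section, we prove uniqueness below the thresholds of Theorem~\ref{thm:counter}. We do not try to identify $W_m$, or to decide which alternative in \eqref{eq:types} holds. We derive a linear system that is valid in both cases, and then show that it has no nonzero decaying solution.

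\subsection{The Folded Linear System}
Let $\phi$ be admissible, and let $f,g\in L^p(\R)$ have the same two-window data. As is common in STFT phase retrieval (see, e.g., \cite{BEB}), we study the kernel
\[
D(x,x')=f(x')\overline{f(x)}-g(x')\overline{g(x)}
\]
one diagonal at a time. Fix a lag $s\in(0,2B)$, and put
\begin{gather*}
d(y)=d_s(y)=D(y-s/2,y+s/2),\qquad w(y)=\overline{\phi(y+s/2)}\,\phi(y-s/2),\\
\ell=2B-s,\qquad J_m=(ma-\ell/2,ma+\ell/2),\qquad
P_m(y)=\sum_kd(ma+y+k\tau)w(y+k\tau).
\end{gather*}
Then $d\in L^{p/2}(\R)$, and $w\ne0$ exactly on $J_0$. Also, $y\in J_m$ if and only if both points $y\pm s/2$ lie in $I_m$. We call $J_m\cap J_{m+1}$ an \emph{overlap}.

Let $\Pi u(y)$ be the inner product of $Z_{y+s/2}u$ and $Z_{y-s/2}u$ in $L^2(\T)$. By Parseval's identity, $P_m=\Pi f_m-\Pi g_m$ and $\Pi u^*(y)=\Pi u(-y)$. Since $|W_m|=1$ on $\T$, the first alternative in \eqref{eq:types} gives $P_m=0$, and the second gives $P_m(y)=\Pi f_m(y)-\Pi f_m(-y)$. In both cases,
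\begin{equation}\label{eq:odd}
P_m(y)+P_m(-y)=0,\qquad m\in\Z,\ \text{a.e. }y.
\end{equation}

\begin{remark}
The condition $P_m=0$ says that $d$ annihilates a Gabor system on $a\Z\times b\Z$, while \eqref{eq:odd} retains only its cosine half. The thresholds $ab=1$ and $2ab=1$ thus match the critical densities of Gabor systems and of Wilson systems \cite{DJJ}.
\end{remark}

We now remove the null sets. For a.e.\ $y$, the function $d$ tends to zero along $y+a\Z$ and along $y+\tau\Z$. Take a null set that contains $\frac\tau2\Z$ and all exceptional points, and is invariant under $y\mapsto-y$ and under translations by $a\Z+\tau\Z$. Set $d=0$ on it. Then the decay and \eqref{eq:odd} hold everywhere. In the three-window case, so does $P_m=0$.

For $y\in J_m$, define its \emph{class in $J_m$} by
\[
C_m(y)=J_m\cap\bigl(\{y,\,2ma-y\}+\tau\Z\bigr).
\]
Then \eqref{eq:odd} reads
\begin{equation}\label{eq:class}
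\sum_{x\in C_m(y)}d(x)w(x-ma)=0,\qquad m\in\Z,\ y\in J_m.
\end{equation}
All the weights are nonzero. So for any solution of \eqref{eq:class}, the set $S=\{d\ne0\}$ satisfies:
\begin{equation}\label{eq:partner}
\text{no class contains exactly one point of }S.
\end{equation}

\begin{lemma}\label{lem:short}
If $\ell\le\tau$, then $d=0$ on every overlap.
\end{lemma}

\begin{proof}
Here $C_m(x)=\{x,2ma-x\}$. Let $x=ma+y\in J_m\cap J_{m+1}$. Reflecting first in $(m+1)a$ and then in $(m+2)a$, we get from \eqref{eq:class} that
\[
d(x+2a)=\frac{w(-y)w(y-a)}{w(y)w(a-y)}\,d(x).
\]
The factor is nonzero and independent of $m$. A two-sided geometric sequence that tends to zero at both ends is zero.
\end{proof}

The next lemma is where the threshold $2ab<1$ enters. It uses no values of the window.

\begin{lemma}\label{lem:uc}
Let $\ell>\tau>2a$. Then every solution of \eqref{eq:class} that vanishes on some $J_n$ vanishes identically.
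\end{lemma}

\begin{proof}
No $J_m$ meets both sides of $J_n$, so the parts of $S$ on the two sides satisfy \eqref{eq:partner} separately. By symmetry, it suffices to rule out a nonempty set $S$ that satisfies \eqref{eq:partner} and is bounded below.

Call $ma+\ell/2-x$ the \emph{depth} of $x$ in $J_m$. Two distinct depths in $(0,2a]$ are not congruent modulo $\tau$. So if the corresponding points lie in one class, the sum of the depths is congruent to $\ell$.

Let $J_m$ be the first interval that meets $S$, and let $\Delta\subset(0,a]$ be the set of depths of $S\cap J_m$. By \eqref{eq:partner}, each $\delta\in\Delta$ has a partner $\delta'\in\Delta$ with $\delta+\delta'\equiv\ell\pmod\tau$. As $0<\delta+\delta'<\tau$, this sum is a constant $r$. Hence $\Delta=r-\Delta$. Writing $\alpha=\sup\Delta\le a$, we can choose $\delta\in\Delta$ with
\[
r-\alpha\le\delta<r-\alpha+\tau-2a.
\]
The corresponding point lies in $J_{m+1}$ at depth $\delta+a$. Its class there contains another point of $S$, at some depth $\delta''\in(0,\alpha+a]$. Therefore $\delta+a+\delta''\equiv r\pmod\tau$. This is impossible, because
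\[
r\le\delta+a<\delta+a+\delta''\le\delta+\alpha+2a<r+\tau.\qedhere
\]
\end{proof}

The last lemma treats the unfolded equations. It uses the fibers of Ron and Shen \cite{RS}, with a recurrence argument in the spirit of Demeter and Gautam \cite{DG}. For related completeness and frame results, see \cite{GHR,BK}.

\begin{lemma}\label{lem:gabor}
Let $G\subset\R$ be $\tau$-periodic. Suppose that for every $x\in\R$ and each sign $\pm$, there is an $m$ with
\[
x\in J_m,\qquad x\pm\tau\notin J_m,\qquad x-ma\in G.
\]
If $P_m=0$ on $G$ for all $m$, then $d=0$ a.e.
\end{lemma}

\begin{proof}
Let $E_x$ be the space of sequences $c\in c_0(\Z)$ such that
\[
\sum_kc_kw(x+k\tau-ma)=0\qquad\text{whenever }x-ma\in G.
\]
By hypothesis, each $c_k$ is determined by the $\lceil\ell/\tau\rceil$ entries before it, and also by the $\lceil\ell/\tau\rceil$ entries after it. Hence $\dim E_x<\infty$. For every $n$, the sequence $c^{(n)}_k=d(x+na+k\tau)$ belongs to $E_x$, since the sum above is then $P_{m+n}(x-ma)$.

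Suppose that $d$ is not zero a.e. Then there is a set $A$ of positive measure and diameter less than $\tau$ such that $|d(y)|=\max_k|d(y+k\tau)|>0$ for $y\in A$. The sets $(A-na+\tau\Z)\cap[0,\tau)$, $n\ge1$, all have measure $|A|$. So some $x$ lies in infinitely many of them. For these $n$, the nonzero sequence $|c^{(n)}|$ attains its maximum at an index $k_n$ with $x+na+k_n\tau\in A$, and thus $k_n\to-\infty$. But the unit sphere of $E_x$ is compact in $c_0(\Z)$, so its elements tend to zero uniformly. This is a contradiction.
\end{proof}

\subsection{Two-Window Uniqueness}
We now state the main result.

\begin{theorem}\label{thm:two}
Let $\phi$ be admissible, $a\le B$ and $2ab<1$. Let $f,g\in L^p(\R)$ have the same two-window data. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $f$ vanishes a.e.\ on some $I_n$, for instance $f$ has compact support;
\item[(b)] $ab$ is rational;
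\item[(c)] $ab\le1/6$;
\item[(d)] $f$ is $(\tau/2-a)$-nonseparable, for instance $f\ne0$ a.e.
\end{enumerate}
Then $f\approx g$. In particular, $g=\lambda f$ for some $\lambda\in\T$ if $f$ is $(2B-a)$-nonseparable.
\end{theorem}

\begin{proof}
The proof has four steps.

(i) We first show that it suffices to prove
\begin{equation}\label{eq:goal}
d_s=0\ \text{ a.e.\ on every overlap, for a.e.\ }s\in(0,2B).
\end{equation}
Indeed, \eqref{eq:goal} gives $D=0$ a.e.\ on $(I_m\cap I_{m+1})^2$. Hence $g=\mu_mf$ on $I_m\cap I_{m+1}$ for some $\mu_m\in\T$. Split $f_m=u_-+u_+$ into its parts on $(-B,0)$ and $(0,B)$. Since $a\le B$, we have $g_m=\mu_{m-1}u_-+\mu_mu_+$. The identity $|\hat f_m|=|\hat g_m|$ then says that
\[
v=(1-\mu_m\overline{\mu_{m-1}})\,u_+*u_-^*
\]
satisfies $v=-v^*$. As $v$ is supported in $[0,\infty)$, it is zero. Since $\hat u_\pm$ are entire, either $\mu_m=\mu_{m-1}$ or one of $u_\pm$ is zero. In each case $g=\lambda_mf$ on $I_m$.

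Lemma~\ref{lem:short} gives \eqref{eq:goal} for $s\ge2B-\tau$. So we may assume $\tau<2B$, and only the lags with $\ell>\tau$ remain.

(ii) Under (a), $g$ also vanishes on $I_n$, because $|\hat g_n|=|\hat f_n|$. Thus $d=0$ on $J_n$, and Lemma~\ref{lem:uc} applies.

Under (b), the set $Y=\{y,-y\}+a\Z+\tau\Z$ is a finite union of cosets of $a\Z$, and it contains every class that it meets. Let $E$ be the space of solutions of \eqref{eq:class} that are supported in $Y$ and tend to zero at $\pm\infty$. It contains $d\chi_Y$. By Lemma~\ref{lem:uc}, $\dim E\le\#(Y\cap J_0)<\infty$. Translation by $a$ is an automorphism of $E$. It has no eigenvector, since an eigenvector would be geometric along each coset. Hence $E=\{0\}$. As $y$ is arbitrary, $d=0$.

(iii) Assume (c). By (ii), we may suppose that $ab$ is irrational. Choose $\eta>0$ with
\begin{equation}\label{eq:eta}
\dist(2ja,\tau\Z)>2\eta,\qquad j=1,2,3.
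\end{equation}
Suppose that the set of $s\in(0,2B-\tau)$ for which $d_s$ is not zero a.e.\ has positive measure, and let $s^*$ be its essential supremum. Then $D=0$ a.e.\ on each open set
\[
\{(x,x')\in(I_m\cap I_{m+1})^2:\ x'-x>s^*\}.
\]
Averaging over small squares shows that $D(x,x')=0$ there whenever $x$ and $x'$ are Lebesgue points of $f$ and $g$. Fix $s\in(0,2B-\tau)$ with $s>s^*-\eta$ and $d_s$ not zero a.e. We may assume that $y\pm s/2$ are such Lebesgue points for all $y\in S$. We claim that
\begin{equation}\label{eq:sparse}
\text{no overlap contains three points of $S$ at mutual distances greater than $\eta$.}
\end{equation}
For three such points $y_1<y_2<y_3$, the matrix $\bigl(D(y_i-s/2,y_j+s/2)\bigr)_{i,j}$ would be triangular with nonzero diagonal. But its rank is at most two, by the definition of $D$.

Next, we show that every $y\in S$ shares an overlap with a larger point of $S\cap(y+\tau\Z)$. Let $J_M$ be the last interval containing $y$. Since $\ell>\tau\ge6a$, the point $y$ lies in $J_{M-5},\dots,J_M$, and $y-\tau$ lies in none of $J_{M-4},\dots,J_{M-1}$. If one of these four intervals contains a larger point of $S\cap(y+\tau\Z)$, then so does the next interval, and we are done. Otherwise \eqref{eq:partner} gives points
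\[
z_m\in S\cap J_m,\qquad z_m\equiv2ma-y\pmod\tau,\qquad M-4\le m\le M-1.
\]
By \eqref{eq:eta}, they are more than $2\eta$ apart. So three of them are more than $\eta$ from $y$, and two of those, say $z_m$ and $z_n$ with $m<n$, lie on the same side of $y$. If they lie on the left, then $z_m,z_n,y\in J_{m-1}\cap J_m$. If they lie on the right, then $y,z_m,z_n\in J_n\cap J_{n+1}$. Both contradict \eqref{eq:sparse}.

The same argument applies to smaller points. Thus each $y\in S$ belongs to a two-sided infinite increasing sequence in $S\cap(y+\tau\Z)$ whose consecutive terms share an overlap. Any $z\in S$ lies between two consecutive terms, and by \eqref{eq:sparse} it is within $\eta$ of one of them. Hence
\[
\dist(y-z,\tau\Z)\le\eta,\qquad y,z\in S.
\]
If $P_m(y)\ne0$, then $P_m(-y)\ne0$ by \eqref{eq:odd}, so $S$ meets both $ma+y+\tau\Z$ and $ma-y+\tau\Z$. It follows that $P_m=0$ on
\[
G=\{y:\ \dist(2y,\tau\Z)>\eta\}.
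\]
By \eqref{eq:eta}, at least one of $x-ma$ and $x-(m+1)a$ always lies in $G$. The first two intervals $J_m$ containing $x$ omit $x+\tau$, and the last two omit $x-\tau$. Lemma~\ref{lem:gabor} now gives $d_s=0$ a.e., a contradiction.

(iv) Assume (d), and put $L=\tau/2-a$. When $2a<\ell\le\tau$, the overlaps cover $\R$. So Lemma~\ref{lem:short} gives $D(x,x')=0$ for all Lebesgue points $x,x'$ of $f$ and $g$ with
\begin{equation}\label{eq:band}
2B-\tau<x'-x<2B-\tau+2L.
\end{equation}
Let $\Sigma$ be the set of these Lebesgue points at which $f\ne0$. It meets every open interval of length $L$. On $\Sigma$, the quotient $\rho=g/f$ satisfies $\rho(x')\overline{\rho(x)}=1$ under \eqref{eq:band}. Two points of $\Sigma$ at distance at most $L$ have a common partner $x'\in\Sigma$, so $\rho$ takes the same value at both. Hence $\rho$ is a constant $\lambda\in\T$. If $x$ is a Lebesgue point with $f(x)=0$, a partner $x'\in\Sigma$ gives $g(x)=0$. Thus $g=\lambda f$ a.e.
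\end{proof}

Step (i) alone also proves Proposition~\ref{prop:old}, without the symmetry of $\phi$.

\subsection{Three-Window Uniqueness}
The quadrature window removes the folding and doubles the range of $b$. No further condition on $ab$ or on the signal is needed.

\begin{theorem}\label{thm:three}
Let $\phi$ be admissible, $a<2B$ and $ab\le1$. If $f,g\in L^p(\R)$ have the same three-window data, then $f\approx g$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slice}, $P_m=0$ for every $m$ and every lag. If $\ell\le\tau$, each sum $P_m(y)$ has at most one term, so $d=0$ on every $J_m$. If $\ell>\tau\ge a$, the first interval containing $x$ omits $x+\tau$, and the last omits $x-\tau$. Then Lemma~\ref{lem:gabor} applies with $G=\R$. Hence $D=0$ a.e.\ on every $I_m^2$, which means that $f\approx g$.
\end{proof}

By Theorem~\ref{thm:counter}, the conclusion fails for a rectangular window whenever $ab>1$.

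\section{Unbounded Shears for the Bump Window}
The thresholds above are sharp over the class of admissible windows. In this section, we show that a particular window can do much better. Let
\begin{equation}\label{eq:bump}
\phi(x)=\exp\Bigl(-\frac1{B^2-x^2}\Bigr)\chi_{(-B,B)}(x).
\end{equation}
The functions $W_m$ involve only countably many constants, while \eqref{eq:types} holds for a continuum of $x$. We can therefore choose $x$ \emph{after} the signals, so that the values of the window behave as independent variables.

\begin{lemma}\label{lem:indep}
Let $\F\subset\C$ be a countable field. For all but countably many $x$, the numbers $\phi(x+u)$, where $u\in a\Z+\tau\Z$ and $|x+u|<B$, are algebraically independent over $\F$.
\end{lemma}

\begin{proof}
Take distinct $u_1,\dots,u_n$. On the interval where all $|x+u_i|<B$, a nonzero polynomial in the $\phi(x+u_i)$ has the form $\sum_\alpha c_\alpha e^{-Q_\alpha}$, with
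\[
Q_\alpha(x)=\sum_i\frac{\alpha_i}{B^2-(x+u_i)^2}.
\]
For $\alpha\ne\beta$, the difference $Q_\alpha-Q_\beta$ has a pole at $B-u_i$, where $u_i$ is the smallest shift with $\alpha_i\ne\beta_i$. Consequently the $e^{-Q_\alpha}$ are linearly independent over $\C(x)$. Otherwise, dividing a shortest relation by one of its terms and differentiating would show that some $e^{Q_\alpha-Q_\beta}$ is rational. So our sum is a nonzero analytic function, and it has countably many zeros. There are only countably many choices of shifts and of polynomials over $\F$.
\end{proof}

We use the standard fact that, in characteristic zero, a derivation of $\C$ over $\F$ can be prescribed arbitrarily on algebraically independent elements \cite[Chapter VIII, \S5]{Lang}.

\begin{lemma}\label{lem:count}
Let $v\in\C^n$. For each $e$ in a finite index set, let $N_e\subset\Z$ be finite, let $W_e\in\F(z)$ be nonconstant, and suppose that
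\begin{equation}\label{eq:rel}
\sum_{k\in N_e}\theta_{e,k}\zeta_{e,k}z^k=W_e(z)\sum_{k\in N_e}\theta_{e,k}\xi_{e,k}z^k.
\end{equation}
Assume that all $\xi_{e,k}$ and $\zeta_{e,k}$ are coordinates of $v$, that $\xi_{e,k}\ne0$, and that the $\theta_{e,k}$ are algebraically independent over $\F$. Then $\sum_e\#N_e\le2n$.
\end{lemma}

\begin{proof}
Let $T_e$ be the space of $t\in\C^{N_e}$ for which \eqref{eq:rel} remains true when each $\theta_{e,k}$ is replaced by $t_k\theta_{e,k}$. We first show that $\dim T_e\le\#N_e/2$, dropping the index $e$.

Call $k$ a pivot if it is the first nonzero position of some $t\in T$. The number of pivots is $\dim T$. For such $k$ and $t$, put $\rho_j=\zeta_j/\xi_j$. Then
\[
\sum_jt_j\theta_j\xi_j(\rho_j-\rho_k)z^j=(W(z)-\rho_k)\sum_jt_j\theta_j\xi_jz^j.
\]
Comparing orders at $z=0$ shows that $W$ is regular there and $\rho_k=W(0)$. Let $\kappa\ge1$ be the order of $W-W(0)$ at zero. The left side has order exactly $k+\kappa$. Hence $k+\kappa\in N$ and $\rho_{k+\kappa}\ne W(0)$, so $k+\kappa$ is not a pivot. Thus at most half of the indices are pivots.

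Now choose derivations $\partial_{e,k}$ of $\C$ over $\F$ with $\partial_{e,k}\theta_{e,k}=\theta_{e,k}$ that annihilate the other weights. For $t=(t_{e,k})$, put $\partial_t=\sum t_{e,k}\partial_{e,k}$. Suppose that $\partial_tv=0$. Clear the denominator in \eqref{eq:rel} and apply $\partial_t$ to the coefficients. This gives $(t_{e,k})_k\in T_e$ for every $e$. So the linear map $t\mapsto\partial_tv\in\C^n$ has rank at least $\frac12\sum_e\#N_e$.
\end{proof}

\begin{theorem}\label{thm:bump}
Let $\phi$ be given by \eqref{eq:bump}, and let $a\le B/250$. Let $b>0$ satisfy $jab\notin\Z$ for $1\le j\le124$. If $f,g\in L^p(\R)$ have the same two-window data and $f\ne0$ a.e., then $g=\lambda f$ for some $\lambda\in\T$.
\end{theorem}

\begin{proof}
For each $m$, fix one valid alternative in \eqref{eq:types}, and call $m$ \emph{direct} or \emph{reflected} accordingly. Let $\F$ be generated by the coefficients of all the $W_m$. The proof has three steps.

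(i) We claim that among any $125$ consecutive indices, some $W_m$ is constant. Suppose not. After a translation, the indices are $0,\dots,124$. By the hypothesis on $b$, the numbers $k\tau+ja$ are distinct when $k\in\Z$ and $j$ runs through $125$ consecutive integers. So, for a.e.\ $x$, Lemma~\ref{lem:indep} applies to each of the two families of weights below.

Suppose that five of the indices are direct. For each of them and a.e.\ $x$,
\[
\sum_k\phi(x+k\tau-ma)g(x+k\tau)z^k=W_m(z)\sum_k\phi(x+k\tau-ma)f(x+k\tau)z^k.
\]
Apply Lemma~\ref{lem:count}, with $v$ formed by the values of $f$ and $g$ on $(x+\tau\Z)\cap(-B,B+124a)$. Integrating the resulting inequality over $x\in[0,\tau)$ turns numbers of points into lengths. We get
\[
5\cdot2B\le4(2B+124a).
\]
This means $B\le248a$, which is false.

So at most four indices are direct. The remaining ones, at least $121$, form at most five runs. Hence $25$ consecutive indices are reflected, and we translate them to $0,\dots,24$. Write each as $m=i+j$, with $i\in\{0,1,2,3,4\}$ and $j\in\{0,5,10,15,20\}$. The $25$ differences $i-j$ are the integers from $-20$ to $4$. Since $\phi$ is real and even, \eqref{eq:types} at the point $x+(i-j)a$ reads
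\[
\sum_k\theta_{m,k}\,g(x+2ia+k\tau)z^k=W_m(z)\sum_k\theta_{m,k}\,\overline{f(2ja-x-k\tau)}z^k,
\]
where $\theta_{m,k}=\phi(x+(i-j)a+k\tau)$. The values of $g$ depend only on $(i,k)$. For fixed $i$, they occur for $x+k\tau$ in an interval of length $2B+20a$. The values of $\bar f$ depend only on $(j,k)$, and the corresponding length is $2B+4a$. Lemma~\ref{lem:count} and integration give
\[
25\cdot2B\le2\bigl(5(2B+20a)+5(2B+4a)\bigr).
\]
This means $B\le24a$, which is also false. The claim follows.

(ii) Next, we show that some index with constant $W_m$ is direct. Otherwise, by (i), there is a two-sided increasing sequence $t_n\in a\Z$ with $\delta_n=t_{n+1}-t_n\le B/2$ such that
\[
|g(x)|=|f(2t_n-x)|\qquad\text{a.e.\ on }(t_n-B,t_n+B).
\]
Then $F=|f|^p+|g|^p$ is symmetric about $t_n$ on this interval. Composing two symmetries shows that $F$ has period $2\delta_n$ on $(t_n-B,t_{n+1}+B)$. Let $\mu_n$ be its mean over one period there. By symmetry, $\mu_n$ is also the mean of $F$ over $(t_n,t_{n+1})$. Since $2\delta_{n-1}+2\delta_n\le2B$, Fubini's theorem gives
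\[
\mu_{n-1}=\frac1{4\delta_{n-1}\delta_n}\int_0^{2\delta_{n-1}}\!\int_0^{2\delta_n}F(t_n-B+y+y')\,dy\,dy'=\mu_n.
\]
So $\int_\R F=\mu_0\sum_n\delta_n$, which contradicts $0<\int_\R F<\infty$.

(iii) We now have $g=\lambda f$ on some $I_m$, with $\lambda\in\T$. We extend this slice by slice, in the manner of \cite{NQL}. Put
\[
u=g_{m+1}+\lambda f_{m+1},\qquad v=g_{m+1}-\lambda f_{m+1},\qquad k=v*u^*.
\]
Then $\supp v\subset[B-a,B]$, and $u\ne0$ a.e.\ on $(-B,B-a)$. From $|\hat f_{m+1}|=|\hat g_{m+1}|$ we get $k=-k^*$. As $\supp k\subset[-a,2B]$, it follows that $\supp k\subset[-a,a]$.

By Titchmarsh's theorem \cite{Tit}, the right endpoints of the supports of nonzero compactly supported integrable functions add under convolution. If $v\ne0$, this gives $\max\supp k\ge2B-a>a$. Hence $v=0$, and $g=\lambda f$ on $I_{m+1}$. The same argument applies to $I_{m-1}$, and induction finishes the proof.
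\end{proof}

The excluded values of $b$ form a discrete set, and we have not optimized the constant $250$. The choice of window matters. By Theorem~\ref{thm:counter}, the conclusion fails for the rectangular window whenever $ab\ge2$ and $B/a$ is an integer, however large.

\end{document}
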